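# LIMIT THEOREMS FOR THE KACZMARZ ALGORITHM AND FOR RANDOM MATRIX PRODUCTS WITHOUT STATIONARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kaczmarz algorithm in $\mathbb R^d$, $d\ge3$, with independent measurement directions whose laws may change at every step. We assume a common probabilistic lower frame bound, and a bounded moment of order $p>2$ for the logarithm of the inner product of consecutive directions. We prove that, unless the first step is exact, the logarithm of the error satisfies an almost sure invariance principle with linearly growing variance. Its centering is deterministic and does not depend on the initial estimate. This follows from a theorem on independent, nonidentically distributed, possibly singular matrices of constant rank $r\ge2$, under a logarithmic moment condition and a uniform Zariski density condition. Under these conditions we also obtain the central limit theorem for the log-norm, and exponential separation of all singular values, for nonstationary products in $SL(d,\mathbb R)$ for every $d\ge2$.

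*Key words and phrases.* Kaczmarz algorithm, nonstationary random matrix products, central limit theorem, Lyapunov spectrum.

## 1. Introduction

The Kaczmarz algorithm recovers $x\in\mathbb R^d$ from measurements $y_n=\langle x,\varphi_n\rangle$ while storing only its current estimate. Starting from $x_0$, it sets
$$x_n=x_{n-1}+\frac{y_n-\langle\varphi_n,x_{n-1}\rangle}{\|\varphi_n\|^2}\,\varphi_n .$$
If $u_n=\varphi_n/\|\varphi_n\|$ and $P_n=I-u_nu_n^T$, then the error $z_n=x-x_n$ is
$$z_n=P_n\cdots P_1z_0. \tag{1.1}$$

Strohmer and Vershynin [18] proved exponential decay of $\mathbb E\|z_n\|^2$ for randomly sampled rows of a matrix, and Steinerberger [17] studied the direction of the error. Chen and Powell [4] asked how a single run behaves. In their model the $u_n$ are independent but need not be identically distributed, and in this generality they proved upper bounds. For directions uniform on the sphere they found the exact rate, a central limit theorem and a law of the iterated logarithm [4, Theorem 5.3]. That proof uses the independence of the ratios $\|z_n\|/\|z_{n-1}\|$, which fails for general laws.

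By (1.1), this is a question about random matrix products. For i.i.d. invertible matrices, the classical theory gives exponential growth [6], the central limit theorem [12, 3], and, under Zariski density, simplicity of the Lyapunov spectrum [11, 8]. Singular i.i.d. matrices are studied in [5, 14].

Much less is known when the laws vary, since there is then no stationary measure and no ergodic theorem. In $SL(d,\mathbb R)$, Goldsheid [7] proved exponential growth, and Gorodetski and Kleptsyn [9] proved a law of large numbers. The closest work to ours is the central limit theorem of Gorodetski, Kleptsyn and Monakov [10], which treats $SL(2,\mathbb R)$. Gaps between all singular values are obtained in [1, 2] for matrices perturbed by absolutely continuous noise. We know of no earlier version of either of these last two results that covers general Zariski dense laws, including finitely supported ones, when $d\ge3$.

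**Overview and main results.** Our aim is to prove the limit theorems of Chen and Powell in their nonstationary model, and to establish the theory of matrix products that this requires.

Section 2 gives the hypotheses and shows that Zariski density is automatic for our class of Kaczmarz measurements. Section 3 proves a small ball estimate for polynomials of the product. Section 4 deduces that the logarithms of singular values are almost additive, and Section 5 bounds their fluctuations from below.

The main results are in Sections 6 and 7. Theorem 6.1 concerns independent matrices of constant rank $r\ge2$ whose laws lie in a compact family satisfying a logarithmic moment bound of order $p>2$ and a Zariski density condition. It gives an almost sure invariance principle, linear growth of the variance of the log-norm, and exponential gaps between all nonzero singular values. Corollary 6.2 is the case of $SL(d,\mathbb R)$. Theorem 7.1 treats the Kaczmarz algorithm for $d\ge3$ under conditions (2.1) and (2.2) below. It also shows that the squared error is almost surely exponentially smaller than its mean.

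Several ideas come from earlier work. Lemma 3.1 adapts Furstenberg's argument on subspaces of maximal mass [6] and is related to the dissolving of atoms in [9]. Almost additivity is used to prove central limit theorems in [13, 10], and [10] also propagates a variance bound from one scale to the next. Lemma 4.1 is modeled on Ottaviani's inequality, and Lemma 5.2 on Kakutani's use of Hellinger integrals.

## 2. Random measurements and random matrices

**Definition 2.1.** Let $\beta>0$, $p>2$ and $K<\infty$. Almost surely nonzero random vectors $\{\varphi_n\}_{n\ge1}$ are *$(\beta,p,K)$-regular* if the directions $u_n$ are independent and, for every $n$,
$$\forall z\in\mathbb R^d,\qquad \mathbb E\langle z,u_n\rangle^2\ge\beta\|z\|^2, \tag{2.1}$$
$$\mathbb E\big|\log|\langle u_n,u_{n+1}\rangle|\big|^p\le K. \tag{2.2}$$

Condition (2.1) is the probabilistic lower frame bound of [4]. Some further condition is needed, since sampling from an orthonormal basis gives $z_n=0$ after finitely many steps.

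**Example 2.2.** Independent centered Gaussian vectors are regular if their covariance matrices have uniformly bounded condition numbers. Indeed, the densities of the $u_n$ on the sphere are then uniformly bounded above and below.

**Example 2.3.** Fix a matrix with no two orthogonal rows, and fix $\delta>0$. At step $n$, sample independently from a prescribed spanning set of rows, giving each probability at least $\delta$. These measurements are regular, however the sets and probabilities depend on $n$.

We now describe the general setting. Fix $2\le r\le d$. Let $A_1,A_2,\dots$ be independent real $d\times d$ matrices of rank $r$, with laws $\mu_1,\mu_2,\dots$. Put
$$B_{k,n}=A_n\cdots A_{k+1},\qquad B_{n,n}=I,\qquad B_n=B_{0,n},\qquad \mathcal F_n=\sigma(A_1,\dots,A_n).$$
Singular values are denoted by $s_1\ge s_2\ge\cdots$. Define
$$J(A,A')=\log^+\|A\|+\log^+\|A'\|+\log^+\frac1{s_r(A'A)},\qquad J_k=J(A_k,A_{k+1}).$$

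Suppose $J=J(A,A')<\infty$. Then $A'$ maps $\operatorname{ran}A$ isomorphically onto $\operatorname{ran}A'$. The singular values of this map lie in $[e^{-J},e^J]$, as do the nonzero singular values of $A$ and $A'$. When an index $1\le i\le r$ is fixed, a hat denotes the $i$th exterior power. For every matrix $U$, in the operator norm or the Frobenius norm,
$$e^{-rJ}\|\hat AU\|\le\|\hat A'\hat AU\|\le e^{rJ}\|\hat AU\|,\qquad e^{-rJ}\|U\hat A'\|\le\|U\hat A'\hat A\|\le e^{rJ}\|U\hat A'\|. \tag{2.3}$$

Singular matrices do not generate a group, so we use the following substitute. Let $S_1,\dots,S_N$ be finite lists of rank $r$ matrices such that $A'A$ has rank $r$ whenever $A\in S_k$ and $A'\in S_{k+1}$. Join each such pair by an edge carrying the isomorphism $A':\operatorname{ran}A\to\operatorname{ran}A'$. Composing these maps and their inverses along closed paths based at $A$ gives the *holonomy group*, a subgroup of $GL(\operatorname{ran}A)$. We call it *dense* if its Zariski closure contains $SL(\operatorname{ran}A)$. This does not depend on the base vertex.

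**Definition 2.4.** A set $\mathcal K$ of sequences $\boldsymbol\mu=(\mu_k)_{k\ge1}$ of laws on the rank $r$ matrices is *admissible* if it is invariant under the left shift, is compact in the product of the weak topologies, and satisfies the following.

1. For some $p>2$, $\sup_{\boldsymbol\mu\in\mathcal K}\mathbb EJ_1^p<\infty$.
2. There are $N\ge2$ and $\delta>0$ such that, for every $\boldsymbol\mu\in\mathcal K$, independent lists of $N$ independent samples from each of $\mu_1,\dots,\mu_N$ have dense holonomy group with probability at least $\delta$.

**Proposition 2.5.** *Let $d\ge3$. The sequences of laws of $(P_n)$ arising from $(\beta,p,K)$-regular measurements form an admissible family with $r=d-1$.*

*Proof.* The family is shift invariant. It is compact because (2.1) and (2.2) pass to weak limits. Since $s_{d-1}(P_{n+1}P_n)=|\langle u_n,u_{n+1}\rangle|$, condition 1 is (2.2).

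The determinant of $d$ independent copies of $u_n$ has modulus at most one and second moment $d!\det\mathbb E u_nu_n^T\ge\beta^d$. So, with probability at least $\beta^{2d}$, the first two lists come from bases $v_1,\dots,v_d$ and $w_1,\dots,w_d$ with all $\langle v_i,w_j\rangle\neq0$. We show that the holonomy group is then dense.

Let $\psi$ be the projection onto $v_1^\perp$ along $w_1$. Fix $i\ge2$, and let $\ell=\ell_i$ be the functional $\langle\cdot,v_i\rangle$ on $v_1^\perp$. Write $g_a(z)=z+\ell(z)a$. The path $v_1,w_j,v_i$ gives the map $z\mapsto z-\ell(z)w_j/\langle w_j,v_i\rangle$. Returning through $w_1$ gives the holonomy element
$$g_{a_j},\qquad a_j=-\psi(w_j)/\langle w_j,v_i\rangle.$$
The vectors $a_2,\dots,a_d$ form a basis of $v_1^\perp$.

From $g_ag_b=g_{a+b+\ell(b)a}$ we get
$$(g_bg_a)^{-1}g_ag_b=g_c,\qquad c=\ell(b)a-\ell(a)b\in\ker\ell.$$
As $a,b$ range over the basis, these vectors $c$ span $\ker\ell$. Also $g_cg_{c'}=g_{c+c'}$ for $c,c'\in\ker\ell$. Hence the Zariski closure contains $g_c$ for every $c\in\ker\ell_i$.

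This holds for each $i\ge2$. In the basis dual to $\ell_2,\dots,\ell_d$, the closure therefore contains all elementary transvections, and these generate $SL(v_1^\perp)$. $\square$

**Proposition 2.6.** *Let $\mathcal K_0$ be a weakly compact set of probability measures on $SL(d,\mathbb R)$, $d\ge2$, with $\sup_{\mu\in\mathcal K_0}\int(\log\|A\|)^p\,d\mu<\infty$ for some $p>2$. Suppose that, for each $\mu\in\mathcal K_0$, the group $\Gamma_\mu$ generated by $\{A^{-1}A':A,A'\in\operatorname{supp}\mu\}$ is Zariski dense. Then $\mathcal K_0^{\mathbb N}$ is admissible with $r=d$.*

*Proof.* Condition 1 follows from $s_d(A)\ge\|A\|^{1-d}$. If $N\ge3$, the holonomy group based in $S_1$ contains $A^{-1}A'$ for all $A,A'\in S_2$.

By Zariski density and Burnside's theorem, the adjoint actions of finitely many elements of $\Gamma_\mu$ span $\operatorname{End}(\mathfrak{sl}_d)$. A Zariski dense subgroup of $SL(d,\mathbb R)$ also contains an element of spectral radius greater than one [8]. Both properties survive small perturbations of the finitely many points of $\operatorname{supp}\mu$ involved. Together they imply Zariski density, because they force the Lie algebra of the closure to be nonzero and invariant under $\operatorname{End}(\mathfrak{sl}_d)$.

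The holonomy group is thus dense whenever $S_2$ meets each of finitely many open sets of positive $\mu$-measure. The measures of these sets stay bounded below near $\mu$. Compactness gives uniform $N$ and $\delta$. $\square$

In Sections 3–6 we fix an admissible $\mathcal K$ and a number $q\in(2,p)$. Constants $c,C>0$ may change from line to line. They are uniform over $\boldsymbol\mu\in\mathcal K$, and hence over the starting time of a product.

## 3. Small ball estimates

Fix $D\ge1$. For $A$ of rank $r$, let $E(A)$ be the space of $d\times r$ matrices with columns in $\operatorname{ran}A$. Put $\iota(X)=X^{\otimes D}$ and $H(A)=\operatorname{span}\iota(E(A))$. Every homogeneous polynomial of degree $D$ on $E(A)$ equals $\langle h,\iota(\cdot)\rangle$ for a unique $h\in H(A)$.

**Lemma 3.1.** *Let $X$ be a $d\times r$ matrix such that $A_1X$ has rank $r$ almost surely. For a subspace $V\subset H(A)$, put $w_n(A,V)=\Pr[\iota(AB_{n-1}X)\in V]$. Then*
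$$\lim_{n\to\infty}\mathbb E\sup_{V\subsetneq H(A_n)}w_n(A_n,V)=0.$$

*Proof.* For $\mu_{n+1}$-almost every $A'$, the matrix $A'$ almost surely induces an isomorphism $H(A_n)\to H(A')$. Taking preimages under this isomorphism,
$$w_{n+1}(A',V)=\mathbb E\,w_n\big(A_n,(A')^{-1}V\big). \tag{3.1}$$

For $0\le s<\dim H(A)$, let $T_n^{s,j}(A)$ be the supremum of $\sum_Vw_n(A,V)$ over sets of at most $j$ subspaces of dimension $s$. This is measurable, since $w_n$ is upper semicontinuous. By (3.1),
$$T_{n+1}^{s,j}(A_{n+1})\le\mathbb E\,T_n^{s,j}(A_n)\qquad\text{almost surely}. \tag{3.2}$$
Hence the means decrease to a limit $t_{s,j}$, and $T_n^{s,j}(A_n)\to t_{s,j}$ in probability.

Suppose the lemma fails, and take the least $s$ with $\alpha=t_{s,1}>0$. Then $s\ge1$, because $B_nX$ has rank $r$ almost surely. Two distinct subspaces of dimension $s$ meet in smaller dimension, so Bonferroni's inequality gives $T_n^{s,j}\le1+j^2T_n^{s-1,1}$. Thus $t_{s,j}\le1$ for all $j$. Let $j$ be the largest integer with $t_{s,j}=j\alpha$, and put $\alpha'=t_{s,j+1}-j\alpha\in[0,\alpha)$.

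Call an $s$-dimensional subspace $V$ *heavy* for $(n,A)$ if $w_n(A,V)>(\alpha+\alpha')/2$. With probability tending to one, $(n,A_n)$ has exactly $j$ heavy subspaces, each of mass $\alpha+o(1)$. By (3.2), the integrand in (3.1) is almost surely at most $\alpha+o(1)$. So the preimage of a subspace of mass $\alpha+o(1)$ is heavy with probability $1-o(1)$. Therefore, with probability tending to one, $A_{n+1}$ maps the $j$ heavy subspaces of $(n,A_n)$ onto those of $(n+1,A_{n+1})$.

Apply condition 2 of Definition 2.4 at a large time $n$. With positive probability, the sampled holonomy group is dense and every edge has the property just proved. At a base vertex $A$, the group then permutes the heavy subspaces $V_1,\dots,V_j$. Consequently the algebraic cone
$$Z=\{X'\in E(A):\iota(X')\in V_1\cup\dots\cup V_j\}$$
is invariant under $SL(\operatorname{ran}A)$. Since $V_1$ has positive mass, $Z$ almost surely contains a matrix of rank $r$, and so it contains an open subset of $E(A)$. But $Z$ is a finite union of proper algebraic subsets of $E(A)$, a contradiction. $\square$

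**Proposition 3.2.** *For all $D\ge1$ and $\eta>0$ there are $m\ge2$ and $\varepsilon>0$ such that, for every $k$ and every homogeneous polynomial $f$ of degree $D$ on the $d\times d$ matrices,*
$$\Pr\Big[\,|f(B_{k,k+m})|\ge\varepsilon\max_{\|G\|\le1}|f(A_{k+m}GA_{k+1})|\,\Big]\ge1-\eta .$$

*Proof.* Fix a large number $L$. Let $\Omega$ be the compact set of pairs $(\boldsymbol\mu,X)$ with $\boldsymbol\mu\in\mathcal K$, $X^TX=I_r$ and $\mathbb E\log^+(1/s_r(A_1X))\le L$. For $\varepsilon\ge0$ define
$$\phi_n(\boldsymbol\mu,X,\varepsilon)=\sup_h\Pr\big[|\langle h,\iota(B_nX)\rangle|\le\varepsilon\big].$$
The supremum is over random unit vectors $h\in H(A_n)$ such that $(A_n,h)$ is independent of $\mathcal F_{n-1}$. The laws of $(A_n,h)$ form a tight family. By the portmanteau theorem, $\phi_n$ is therefore jointly upper semicontinuous.

Lemma 3.1 gives $\phi_n(\cdot,0)\to0$ pointwise on $\Omega$. Moreover $\phi_{n+1}(\cdot,0)\le\phi_n(\cdot,0)$, since a nonzero functional on $H(A_{n+1})$ pulls back to a nonzero functional on $H(A_n)$. By compactness, one of the increasing open sets $\{\phi_n(\cdot,0)<\eta/3\}$ is all of $\Omega$. For this $n$, compactness again gives $\varepsilon_0>0$ with $\phi_n(\cdot,\varepsilon_0)<\eta/3$ on $\Omega$.

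Take $m=n+1$, and assume $k=0$. Condition on $A_1$, and let the columns of $X$ be an orthonormal basis of its range. If $L$ is large, the shifted sequence and $X$ form a point of $\Omega$ with probability at least $1-\eta/3$.

Write $f(X'X^TA_1)=\langle h,\iota(X')\rangle$ for $X'\in E(A_m)$, where $h\in H(A_m)$. Then
$$f(B_m)=\langle h,\iota(B_{1,m}X)\rangle,\qquad \max_{\|G\|\le1}|f(A_mGA_1)|\le\|h\|\,(\sqrt r\,\|A_m\|)^D.$$
Apply the bound on $\phi_n$ to $h/\|h\|$; there is nothing to prove where $h=0$. Finally, $\|A_m\|\le C$ with probability at least $1-\eta/3$. $\square$

Each matrix unit on $\bigwedge^i\mathbb R^d$ equals $\hat G$ for a zero-one matrix $G$ of rank $i$ and norm one. Let $\mathcal G_i$ consist of one such $G$ for each matrix unit. Then
$$\sum_{G\in\mathcal G_i}\|U\hat GV\|_F^2=\|U\|_F^2\|V\|_F^2. \tag{3.3}$$

**Corollary 3.3.** *For every $\eta>0$ there is $t>0$ such that, for all $i\le r$, $k<n$ and matrices $U$ on $\bigwedge^i\mathbb R^d$, each of the following holds with probability at least $1-\eta$:*
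$$\|\hat B_{k,n}U\|\ge e^{-t}\|\hat B_{k+1,n}\|\,\|\hat A_{k+1}U\|,\qquad \|U\hat B_{k,n}\|\ge e^{-t}\|U\hat A_n\|\,\|\hat B_{k,n-1}\|.$$

*Proof.* Take $m$ from Proposition 3.2, with $D=i$ and a small multiple of $\eta$. If $n<k+m$, use (2.3) and Markov's inequality.

Otherwise condition on $V=\hat B_{k+m,n}$, and apply the proposition to each entry of $V\hat GU$. Summing squares and using (3.3) gives, with probability at least $1-\eta/2$,
$$\|\hat B_{k,n}U\|\ge c\,\|V\hat A_{k+m}\|\,\|\hat A_{k+1}U\|.$$
Also $\|\hat B_{k+1,n}\|\le C\|V\hat A_{k+m}\|$ with probability at least $1-\eta/2$. The second inequality is proved in the same way, using the last $m$ factors. $\square$

## 4. Almost additivity and moment bounds

Corollary 3.3 gives no relation between $t$ and $\eta$. A stopping time argument turns it into a tail bound.

Fix $i$, $k<n$ and $U$. Put $U_a=\hat B_{k,a}U$ and
$$R_{a,b}=\log\frac{\|\hat B_{a,b}\|\,\|U_a\|}{\|U_b\|},\qquad k<a\le b\le n,$$
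with $R_{a,b}=0$ if $U_{k+1}=0$. These quantities are nonnegative and subadditive over adjacent intervals, and $R_{a,a+1}\le2rJ_a$.

**Lemma 4.1.** *There is $C$, independent of $k,n,U$, such that for all $L\ge1$ and integers $j\ge1$,*
$$\Pr\Big[R_{k+1,n}>CjL,\ \max_{k<l<n}J_l\le L\Big]\le2^{-j}.$$

*Proof.* Take $t$ from Corollary 3.3 with $\eta=1/4$. Given $a$, let $\tau$ be the first $b>a$ with $R_{a,b}>2t+2rL$, or $\infty$ if there is none. We claim that
$$\Pr[\tau<n,\ J_\tau\le L\mid\mathcal F_{a-1}]\le1/2. \tag{4.1}$$

If $\tau=b<n$ and $J_b\le L$, then (2.3) gives $R_{a,b+1}>2t$. Given $\mathcal F_b$, with probability at least $3/4$,
$$\|\hat B_{a,n}\|\ge e^{-t}\|\hat B_{b+1,n}\|\,\|\hat B_{a,b+1}\|.$$
Since $\|U_n\|\le\|\hat B_{b+1,n}\|\|U_{b+1}\|$, this inequality implies $R_{a,n}\ge R_{a,b+1}-t$. Summing over $b$, the left side of (4.1) is at most $1/4+\Pr[R_{a,n}>t\mid\mathcal F_{a-1}]$. Corollary 3.3 now proves the claim.

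Start at $a=k+1$, and restart at $\tau+2$ whenever the event in (4.1) occurs. That event is determined by time $\tau+1$, so $j$ restarts have probability at most $2^{-j}$. Suppose there are fewer than $j$ restarts and all $J_l\le L$. Then $[k+1,n]$ splits into at most $j$ intervals, on each of which $R\le2t+8rL$. Subadditivity finishes the proof. $\square$

Fix real numbers $\theta_1,\dots,\theta_r$, on which constants may now depend. Define
$$\Phi(B)=\sum_{i=1}^r\theta_i\log s_i(B),\qquad Y_{k,n}=\Phi(B_{k,n}),\qquad \Delta_{k,l,n}=Y_{k,l}+Y_{l,n}-Y_{k,n}. \tag{4.2}$$
We call $\Delta_{k,l,n}$, $k<l<n$, a *defect*. We write $\bar Y=Y-\mathbb EY$, and $Y_I=Y_{k,n}$ when $I=(k,n]$. The norm in $L^q$ is $\|\cdot\|_q$.

**Corollary 4.2.** *The defects are uniformly tight and satisfy $\|\Delta_{k,l,n}\|_q\le C(n-l)^{1/p}$. Almost surely, the largest absolute defect with indices at most $n$ is $O(n^{1/q})$. For each $z\in\mathbb R^d$, almost surely on $\{A_1z\ne0\}$,*
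$$\log\|B_nz\|=\log\|B_n\|+O(n^{1/q}). \tag{4.3}$$

*Proof.* By linearity we may take $\Phi(B)=\log\|\hat B\|$. Condition on $\mathcal F_l$, and define $R$ from time $l$ with $U=\hat B_{k,l}$. By (2.3),
$$0\le\Delta_{k,l,n}\le R_{l+1,n}+2rJ_l. \tag{4.4}$$
Tightness follows from Corollary 3.3.

For $y\ge2$, use Lemma 4.1 with $L=y(n-l)^{1/p}$ and $j=\lceil p\log_2y\rceil$. This gives
$$\Pr\big[\Delta_{k,l,n}>C(n-l)^{1/p}y\log y\big]\le Cy^{-p},$$
and the moment bound follows.

Choose $\alpha\in(1/p,1/q)$. By the Borel–Cantelli lemma, almost surely $\max_{l\le n}J_l\le n^\alpha$ for all large $n$. Use Lemma 4.1 with $L=n^\alpha$ and $j=\lceil5\log_2n\rceil$, and sum over at most $n^3$ triples. This proves the almost sure bound on defects.

The same argument with $i=1$, $k=0$ and $U=ze_1^T$ gives $R_{1,n}=O(n^{1/q})$. Then (4.3) follows from
$$e^{-R_{1,n}}\|B_n\|\,\|A_1z\|/\|A_1\|\le\|B_nz\|\le\|B_n\|\|z\|.\qquad\square$$

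**Lemma 4.3.** *Put $\kappa=1/2-1/p$. Cut $(k,n]$ into consecutive intervals of length $2^h$, the last possibly shorter, and let $\Sigma_h$ be the sum of $\bar Y_I$ over these intervals. Then*
$$\|\bar Y_{k,n}-\Sigma_h\|_q\le C\sqrt{n-k}\;2^{-\kappa h},\qquad \|\bar Y_{k,n}\|_q\le C\sqrt{n-k}.$$

*Proof.* Independent centered variables satisfy the Marcinkiewicz–Zygmund bound $\|\sum\xi_j\|_q\le C(\sum\|\xi_j\|_q^2)^{1/2}$. The difference $\Sigma_h-\Sigma_{h+1}$ is a sum of at most $(n-k)2^{-h}$ independent centered defects, each of norm at most $C2^{h/p}$. Its norm is thus at most $C\sqrt{n-k}\,2^{-\kappa h}$. Summing over scales gives the first bound. The second follows by taking $h=0$ and using $|Y_{l-1,l}|\le CJ_l$. $\square$

## 5. Lower bounds for the fluctuations

**Lemma 5.1.** *There are $\ell$ and $c>0$ such that, for every $k$ and all positive semidefinite $Q,\rho$, the variable $M=\operatorname{tr}(QB_{k,k+\ell}\,\rho\,B_{k,k+\ell}^T)$ satisfies $\Pr[|M-1|\ge c]\ge1/4$.*

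*Proof.* Assume $k=0$. Take $m,\varepsilon$ from Proposition 3.2 with $D=2$ and $\eta=1/8$, and put $\ell=2m$. For symmetric $S,T$, a rank one choice of $G$ shows that
$$\max_{\|G\|\le1}|\operatorname{tr}(TGSG^T)|\ge\|S\|\|T\|. \tag{5.1}$$

Let $V=B_{m,2m}$, and let $V'$ be an independent copy. Let $M'$ be obtained from $M$ by replacing $V$ with $V'$. Put
$$T=V^TQV-V'^TQV',\qquad a=\|A_1\rho A_1^T\|,\qquad b=\|A_{2m}^TQA_{2m}\|.$$

Condition on $A_m$ and $V'$. Since $r\ge2$, there is a symmetric $S$ of norm one, with range in $\operatorname{ran}A_m^T$, such that $\operatorname{tr}(QV'A_mSA_m^TV'^T)=0$. Apply Proposition 3.2 and (5.1) to $V$. With probability at least $7/8$,
$$r\|A_m^TTA_m\|\ge|\operatorname{tr}(QVA_mSA_m^TV^T)|\ge\varepsilon\,b\,s_r(A_{m+1}A_m)^2.$$
Next condition on $V,V'$, and apply them to $B_m$. With probability at least $7/8$,
$$|M-M'|=|\operatorname{tr}(TB_m\rho B_m^T)|\ge\varepsilon\,a\,\|A_m^TTA_m\|.$$

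With probability at least $3/4$, we have both $M\le Cab$ and $s_r(A_{m+1}A_m)\ge1/C$. So for some $c\in(0,1/2)$ we have $|M-M'|\ge4cM$ with probability at least $1/2$. On this event, $M$ and $M'$ cannot both lie in $(1-c,1+c)$. Since they have the same law, the lemma follows. $\square$

Write $|B|_i=\|\bigwedge^iB\|_F$, with $|B|_0=1$. For the rest of this section we are in one of two cases:

- **(a)** $\Phi=\log s_1$, $F=|B|_1^2$ and $F'=1$.
- **(b)** $\Phi=\log(s_i/s_{i+1})$ with $1\le i<r$, $F=|B|_i^4$ and $F'=|B|_{i-1}^2|B|_{i+1}^2$.

In both cases,
$$\log(F/F')=2\Phi+O(1). \tag{5.2}$$

For $l\ge2$, call $A_l$ *good* if $\mathbb E[J_{l-1}+J_l\mid A_l]\le\Lambda$, where $\Lambda$ is chosen in the next proof. A good matrix has norm at most $e^\Lambda$, and $A_l$ is good with probability at least $1-C/\Lambda$.

**Lemma 5.2.** *For a suitable $\Lambda$, the following holds for all $k\ge1$ and $m\ge2$. Let $\tilde{\mathbb E}$ denote expectation conditional on $A_{k+1},\dots,A_{k+m}$ all being good. Then, with $F,F'$ evaluated at $B_{k,k+m}$,*
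$$\tilde{\mathbb E}\sqrt{FF'}\le Ce^{-cm}\big(\tilde{\mathbb E}F\;\tilde{\mathbb E}F'\big)^{1/2}.$$

*Proof.* In case (a), take $\ell$ from Lemma 5.1. In case (b), let $\ell$ be the length in Proposition 3.2 for $D=4i$ and $\eta=1/10$. Choose $\Lambda$ so that $\ell$ consecutive matrices are all good with probability at least $9/10$. The matrices remain independent under the conditioning.

By the Cauchy–Schwarz inequality, $(\tilde{\mathbb E}[F\mid\mathcal F_l]\,\tilde{\mathbb E}[F'\mid\mathcal F_l])^{1/2}$ is a supermartingale. It suffices to show that its conditional mean contracts by a factor $1-c$ over each block $(l,l+\ell]$ with $k<l$ and $l+\ell<k+m$.

Fix the past, and put $U=B_{k,l}$ and $V=B_{l+\ell,k+m}$. Averaging over $V$ only, define the polynomials
$$f(G)=\tilde{\mathbb E}_VF(VGU),\qquad f'(G)=\tilde{\mathbb E}_VF'(VGU).$$
Let $g,g'$ be their multiples that have $\tilde{\mathbb E}$-mean one at $G=B_{l,l+\ell}$. Nonnegative variables of mean one satisfy
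$$\tilde{\mathbb E}\sqrt{gg'}\le1-\tfrac18\big(\tilde{\mathbb E}|g-g'|\big)^2. \tag{5.3}$$
So it is enough to prove $|(g-g')(B_{l,l+\ell})|\ge c$ with probability at least $1/4$ under the unconditioned law of the block. The conditioned probability is then at least $1/4-1/10$. In case (a), this is Lemma 5.1.

In case (b), $g-g'$ is homogeneous of degree $4i$, and $g'$ vanishes on matrices of rank at most $i$. Also $\tilde{\mathbb E}f(B_{l,l+\ell})\le C|U|_i^4\,\tilde{\mathbb E}|V|_i^4$. Testing on $\mathcal G_i$ and using (3.3), (2.3) and Jensen's inequality, we obtain
$$\max_{\|G\|\le1}|(g-g')(A_{l+\ell}GA_{l+1})|\ \ge\ c\,\frac{\tilde{\mathbb E}_V|VA_{l+\ell}|_i^4}{\tilde{\mathbb E}|V|_i^4}\,\frac{|A_{l+1}U|_i^4}{|U|_i^4}\ \ge\ c\,e^{-4r(J^*+J_l)}.$$
Here $J^*$ is the average of $J_{l+\ell}$ over the factors of $V$, with weight proportional to $|V|_i^4$.

Since $A_l$ and $A_{l+\ell+1}$ are good, $J_l$ and $J^*$ each have mean at most $\Lambda$ over the block. Both are therefore at most $10\Lambda$ with probability at least $8/10$. Proposition 3.2 gives $|g-g'|\ge c$ with probability at least $7/10$. $\square$

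Let $\mathcal Q(\xi;\lambda)=\sup_a\Pr[a\le\xi\le a+\lambda]$ be the concentration function.

**Lemma 5.3.** *In cases (a) and (b), for every $\lambda>0$ there is $n$ such that $\mathcal Q(Y_{0,n};\lambda)\le3/4$ for all $\boldsymbol\mu\in\mathcal K$.*

*Proof.* Consider a window $(k,k+m]$ with $k\ge1$, $m\ge2$ and $k+m<n$. The variable $S=Y_{0,k}+Y_{k+m,n}$ is independent of the window. There is $t$, independent of $k,m,n$, such that whenever all matrices in the window are good,
$$\Pr\big[|Y_{0,n}-S-Y_{k,k+m}|\le t\ \big|\ \text{window}\big]\ge9/10. \tag{5.4}$$
Indeed, $\Delta_{0,k+m,n}$ is controlled by (4.4) and the first inequality of Corollary 3.3. The defect $\Delta_{0,k,k+m}$ is controlled in the same way by the second inequality. Goodness bounds the conditional means of the two boundary terms $J_{k+m}$ and $J_k$.

Put $g=F/\tilde{\mathbb E}F$ and $g'=F'/\tilde{\mathbb E}F'$, evaluated at $B_{k,k+m}$. Both are at most $e^{Cm}$ on good windows. To see this, note that $F,F'\le e^{Cm}$ there, while $\tilde{\mathbb E}F,\tilde{\mathbb E}F'\ge e^{-Cm}$ by (2.3) and Jensen's inequality.

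For $L>0$, let $E_+$ and $E_-$ be the sets of good windows with $g\ge e^Lg'$ and $g'\ge e^Lg$, respectively. By (5.2), we can fix $L$ so that the values of $Y_{k,k+m}$ on $E_+$ exceed those on $E_-$ by more than $\lambda+2t$. By Lemma 5.2, we can then fix $m$ so that
$$\tilde{\mathbb E}[g\,1_{E_+^c}]\le e^{L/2}\,\tilde{\mathbb E}\sqrt{gg'}\le1/2,$$
and likewise for $g'$ and $E_-$. Since $g,g'\le e^{Cm}$, it follows that $\Pr[E_\pm]\ge\delta_0$, where $\delta_0>0$ does not depend on $k$ or $\boldsymbol\mu$.

Suppose that $E=\{Y_{0,n}\in I\}$ has probability greater than $3/4$, for an interval $I$ of length $\lambda$. If $n$ is large, there are $j>36/\delta_0$ disjoint windows as above. They are independent, so Bessel's inequality gives
$$\sum_{\text{windows}}\operatorname{Var}\big(\Pr[E\mid\text{window}]\big)\le\operatorname{Var}(1_E)\le1/4.$$
By Chebyshev's inequality, some window satisfies $\Pr[E\mid\text{window}]>2/3$ outside a set of probability at most $36/j<\delta_0$.

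Choose values of this window in $E_+$ and in $E_-$ outside the exceptional set, and let $y_\pm$ be the corresponding values of $Y_{k,k+m}$. By (5.4), $S$ lies in each of the intervals $I-y_\pm+[-t,t]$ with probability greater than $1/2$. These intervals are disjoint, a contradiction. $\square$

**Proposition 5.4.** *In cases (a) and (b), $\operatorname{Var}Y_{0,n}\ge cn$ for all large $n$. In case (b), also $\mathbb EY_{0,n}\ge cn$ for all large $n$. Both statements are uniform over $\mathcal K$.*

*Proof.* The Kolmogorov–Rogozin inequality [15] states that independent variables satisfy
$$\mathcal Q\Big(\sum\xi_l;\lambda\Big)\le C_0\Big(\sum\big(1-\mathcal Q(\xi_l;\lambda)\big)\Big)^{-1/2},$$
with an absolute constant $C_0$. Since $p>2$, there are integers $j,h\ge2$ with $h>j^{1/p}$ and $2C_0(h+1)/\sqrt j\le1/2$.

By tightness of the defects there is $t$, independent of $n$, such that $Y_{0,jn}$ is within $t$ of $\sum_{l=0}^{j-1}Y_{ln,(l+1)n}$ with probability at least $3/4$. Suppose that $\lambda\ge2t$ and that $\mathcal Q(Y_{0,n};\lambda)\le3/4$ throughout $\mathcal K$. Then, throughout $\mathcal K$,
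$$\mathcal Q(Y_{0,jn};h\lambda)\le\tfrac14+(h+1)\,\mathcal Q\Big(\sum_{l=0}^{j-1}Y_{ln,(l+1)n};\lambda\Big)\le\tfrac34.$$
Lemma 5.3 provides a starting pair $(n,\lambda)$, and we iterate.

Let $v(n)$ be the infimum over $\mathcal K$ of the standard deviation of $Y_{0,n}$. Chebyshev's inequality gives $v(j^ln)\ge h^l\lambda/4$ for all $l$. Hence $v(n)/n^{1/p}$ is unbounded.

Independence and Corollary 4.2 give $v(2n)\ge\sqrt2\,v(n)-Cn^{1/p}$. Iterating,
$$2^{-l/2}v(2^ln)\ge v(n)-Cn^{1/p}.$$
Fix $n_1$ for which the right side is positive. For a general large $n$, choose $n'=2^ln_1\in(n/2,n]$. Then $v(n)\ge v(n')-Cn^{1/p}\ge c\sqrt n$.

In case (b) we have $Y_{k,n}\ge0$. The variance bound, Lemma 4.3 and Hölder's inequality give
$$2\,\mathbb EY_{0,n}\ge\mathbb E|\bar Y_{0,n}|\ge c\sqrt n.$$
Put $a(n)=\inf_{\mathcal K}\mathbb EY_{0,n}$. Since $a(2n)\ge2a(n)-Cn^{1/p}$, we get $2^{-l}a(2^ln)\ge a(n)-Cn^{1/p}$. The right side is positive for a large fixed $n$. General $n$ is handled as before, using $a(n)\ge a(n')-Cn^{1/p}$. $\square$

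## 6. Almost sure limit theorems for general products

**Theorem 6.1.** *Let $A_1,A_2,\dots$ be independent matrices of rank $r\ge2$ whose sequence of laws belongs to an admissible family. Let $\Phi$ be as in (4.2), and put $\sigma_n^2=\operatorname{Var}\Phi(B_n)$.*

1. *We have $\sigma_n^2\le Cn$. There are $\gamma>0$ and, on an enlarged probability space, a standard Brownian motion $W$ such that*
$$\Phi(B_n)=\mathbb E\Phi(B_n)+W(\sigma_n^2)+O(n^{1/2-\gamma})\qquad\text{almost surely}. \tag{6.1}$$
2. *If $\Phi=\log s_1$, or $\Phi=\log(s_i/s_{i+1})$ with $i<r$, then $\sigma_n^2\ge cn$ for all large $n$. In these cases $(\Phi(B_n)-\mathbb E\Phi(B_n))/\sigma_n$ converges in law to $N(0,1)$, and*
$$\limsup_{n\to\infty}\frac{\Phi(B_n)-\mathbb E\Phi(B_n)}{\sqrt{2\sigma_n^2\log\log n}}=1\qquad\text{almost surely}.$$
3. *For every $1\le i<r$,*
$$\liminf_{n\to\infty}\frac1n\log\frac{s_i(B_n)}{s_{i+1}(B_n)}\ge c>0\qquad\text{almost surely}.$$

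*Proof.* The upper bound on the variance is in Lemma 4.3. In the proof of (6.1), $\gamma>0$ is decreased as needed.

Cut each range $(2^h,2^{h+1}]$ into *blocks* of length $\ell_h=2^{\lfloor h/2\rfloor}$. For a dyadic interval $I$ in this range, let $e_I$ be $\bar Y_I$ minus the sum of $\bar Y$ over the blocks contained in $I$. Lemma 4.3 gives
$$\sum_I\mathbb E|e_I|^q+\sum_{\text{blocks }I}\mathbb E|\bar Y_I|^q\le C\big(2^{hq/2}\ell_h^{-\kappa q}+2^h\ell_h^{q/2-1}\big)\le C2^{hq(1/2-3\gamma)}, \tag{6.2}$$
where both sums are over this range. Hence $\max_I|e_I|=O(2^{h(1/2-2\gamma)})$ almost surely.

The interval $(0,n]$ is the union of $(0,1]$ and $O(\log n)$ such dyadic intervals. Joining them creates $O(\log n)$ defects. By Corollary 4.2,
$$\bar Y_{0,n}=\sum_{\text{blocks }I\subset(0,n]}\bar Y_I+O(n^{1/2-\gamma}), \tag{6.3}$$
both almost surely and in $L^2$.

We use Sakhanenko's theorem [16]. Independent centered variables $\xi_l\in L^q$, $q>2$, can be coupled with independent centered Gaussians $\zeta_l$ of the same variances so that
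$$\mathbb E\max_k\Big|\sum_{l\le k}(\xi_l-\zeta_l)\Big|^q\le C_q\sum_l\mathbb E|\xi_l|^q.$$
Apply it independently in each range. By (6.2) and the Borel–Cantelli lemma, the sum in (6.3) is $W(v_n)+O(n^{1/2-\gamma})$ almost surely, where $v_n$ is its variance.

The $L^2$ form of (6.3) gives $|v_n-\sigma_n^2|\le Cn^{1-\gamma}$. Almost surely, Brownian increments of this length within $[0,Cn]$ are $O(n^{(1-\gamma)/2}\sqrt{\log n})$. This proves (6.1).

The variance bound in part 2 is Proposition 5.4. The central limit theorem then follows from (6.1). By (2.3), $|\sigma_{n+1}-\sigma_n|\le C$, so consecutive times $\sigma_n^2$ differ by $O(\sqrt n)$. The Brownian law of the iterated logarithm therefore holds along these times, and (6.1) transfers it to $\Phi(B_n)$.

Finally, (6.1) gives $\Phi(B_n)=\mathbb E\Phi(B_n)+o(n)$ almost surely. Part 3 follows from the bound on the mean in Proposition 5.4. $\square$

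**Corollary 6.2.** *Let $d\ge2$, and let $\mathcal K_0$ satisfy the compactness, moment and Zariski density assumptions of Proposition 2.6. Then Theorem 6.1 holds, with $r=d$, for every independent sequence in $SL(d,\mathbb R)$ with laws in $\mathcal K_0$.*

For $d=2$, a central limit theorem of this form is due to Gorodetski, Kleptsyn and Monakov [10]. Part 3 is a nonstationary counterpart of the theorem of Goldsheid and Margulis [8].

## 7. Almost sure convergence of the Kaczmarz algorithm

**Theorem 7.1.** *Let $d\ge3$, and let the measurement vectors be $(\beta,p,K)$-regular. Let $a_n$ and $\sigma_n^2$ be the mean and variance of $\log\|P_n\cdots P_1\|^2$. There are $c,C,\gamma>0$, depending only on $d,\beta,p,K$, such that for all large $n$,*
$$cn\le-a_n\le Cn,\qquad cn\le\sigma_n^2\le Cn.$$
*Moreover, the following hold for all $x,x_0\in\mathbb R^d$ with $\Pr[x_1=x]=0$.*

1. *On an enlarged probability space there is a standard Brownian motion $W$ with*
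$$\log\|x-x_n\|^2=a_n+W(\sigma_n^2)+O(n^{1/2-\gamma})\qquad\text{almost surely}.$$
*In particular,*
$$\lim_{n\to\infty}e^{-a_n/n}\|x-x_n\|^{2/n}=1\qquad\text{almost surely},$$
$$\forall t\in\mathbb R,\qquad\lim_{n\to\infty}\Pr\big[\|x-x_n\|^2\le e^{a_n+t\sigma_n}\big]=\frac1{\sqrt{2\pi}}\int_{-\infty}^te^{-s^2/2}\,ds,$$
$$\limsup_{n\to\infty}\frac{\log\|x-x_n\|^2-a_n}{\sqrt{2\sigma_n^2\log\log n}}=1\qquad\text{almost surely}.$$
2. *Almost surely, $\|x-x_n\|^2\le e^{-cn}\,\mathbb E\|x-x_n\|^2$ for all large $n$.*
3. *Let $x_n'$ be a second run on the same measurements, from an initial estimate with $\Pr[x_1'=x]=0$. Almost surely, the angle between the lines spanned by $x-x_n$ and $x-x_n'$ is at most $e^{-cn}$ for all large $n$.*

*Proof.* By Proposition 2.5, Theorem 6.1 applies with $A_n=P_n$ and $r=d-1\ge2$. Together with (4.3), it gives the variance bounds and part 1. The bound $-a_n\le Cn$ follows from (2.3). Condition (2.1) and Jensen's inequality give
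$$a_n\le\log\mathbb E\|B_n\|_F^2\le\log d+n\log(1-\beta).$$

For part 2, put $M_k=\mathbb E[\|z_n\|^2\mid\mathcal F_k]$, and take $\ell$ from Lemma 5.1. Suppose $k+\ell\le n$ and $M_k>0$. Given $\mathcal F_k$, the ratio $M_{k+\ell}/M_k$ has mean one and has the form in that lemma. Inequality (5.3) with $g'=1$ gives
$$\mathbb E\big[\sqrt{M_{k+\ell}}\mid\mathcal F_k\big]\le(1-c)\sqrt{M_k}.$$
This is also true when $M_k=0$. Hence $\mathbb E\|z_n\|\le Ce^{-cn}(\mathbb E\|z_n\|^2)^{1/2}$. Markov's inequality and the Borel–Cantelli lemma prove part 2.

For part 3, put $z_n'=x-x_n'$. By (4.3), the sine of the angle is
$$\frac{\|z_n\wedge z_n'\|}{\|z_n\|\|z_n'\|}\le\frac{s_2(B_n)}{s_1(B_n)}\,e^{o(n)}.$$
Apply part 3 of Theorem 6.1. $\square$

**Example 7.2.** The assumption $d\ge3$ cannot be dropped. In $\mathbb R^2$, let the $u_n$ be independent, uniform on $\{e_1,e_2\}$ for odd $n$ and uniform on $\{(e_1\pm e_2)/\sqrt2\}$ for even $n$. These measurements are regular, but $\|z_{n+1}\|^2=\|z_n\|^2/2$ for every $n\ge1$. So $\sigma_n=0$, and the almost sure and mean squared rates coincide.

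In contrast with the uniform case of [4], Theorem 7.1 gives no closed formula for $a_n$ or $\sig_n$, and $a_n/n$ need not converge. The constants come from compactness and are not explicit. The theorem does not cover $p=2$, or measurements for which consecutive directions are orthogonal with positive probability.
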